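# Critical Cooling and Sampling Rates for Hamilton–Jacobi-based Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamilton–Jacobi-based proximal (HJ-Prox) replaces a proximal step by a weighted average of $N$ Gaussian samples at temperature $\delta$. Existing guarantees for fixed-step splitting require fast cooling and exponentially many samples. We determine two thresholds that govern these schedules.

The first concerns the primal–dual hybrid gradient method without extrapolation, which can cycle when its proximals are exact. For convex problems with a unique saddle point and full-dimensional domains, under the standard step-size condition, we identify an explicit critical depth $d_\star$. With exact integrals and $\delta_k=c/\log(k+2)$, the last iterate converges from every starting point if $c>d_\star$. For all but finitely many $c<d_\star$, some runs started at late times do not converge. For Lipschitz terms, the same threshold governs almost sure convergence with polynomially many samples per iteration.

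The second concerns proximal gradient, Douglas–Rachford and Davis–Yin splitting with real-valued sampled terms and $\sum_k\sqrt{\delta_k}<\infty$. Convergence to a correct fixed point has probability zero if $\liminf\delta_k\log N_k$ lies below an explicit constant, and positive probability if it lies above. For proximal gradient denoising we also identify the limit below the threshold.

## 1 Introduction

Operator splitting reduces a composite problem to proximal steps, and HJ-Prox (Osher et al., 2023) approximates those steps from function values. Di, Chi and Wu Fung (2026) combined the two by treating the approximation as a summable error. At a fixed step size, their analysis requires $\sum_k\sqrt{\delta_k}<\infty$ and sample sizes exponential in $1/\delta_k$. Their experiments use a fixed sample size, and they leave this gap open.

We ask what the schedules actually have to satisfy. Under fast cooling, exponentially many samples turn out to be necessary. Moreover, smoothing does more than introduce error. It acts as friction, and it can make a splitting method converge where exact proximals fail. The required cooling rate obeys a law like Hajek's (1988) for simulated annealing, although the problem is convex and the mechanism is deterministic.

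### 1.1 Contributions

- We find the critical cooling constant for the HJ-Prox primal–dual hybrid gradient method (HJ-PDHG) without extrapolation. The result covers nonsmooth and constrained convex problems with a unique saddle point and full-dimensional domains, when $\tau\sigma\|A\|^2<1$ (Theorems 3.6 and 3.7).
- For Lipschitz problems in this class with finite depth, a single schedule with $(k+2)^2$ samples per call gives almost sure convergence. When the depth is positive, the schedules of Di et al. fail with positive probability (Corollary 3.8).
- For proximal gradient descent (PGD), Douglas–Rachford splitting (DRS) and Davis–Yin splitting (DYS), we find the exact exponential sampling rate under fast cooling, for real-valued sampled terms (Theorem 3.9). Below it, HJ-PGD denoising converges to an under-regularized solution (Theorem 3.10).

## 2 Background

### 2.1 Hamilton–Jacobi-based Proximal (HJ-Prox)

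Let $f$ be convex and lower semicontinuous (LSC), with a domain of nonempty interior. Its HJ-Prox is

$$
\operatorname{prox}^\delta_{tf}(w)=\frac{\mathbb E\,[Y e^{-f(Y)/\delta}]}{\mathbb E\,[e^{-f(Y)/\delta}]},\qquad Y\sim\mathcal N(w,t\delta I).
$$

The sampled version $\widehat{\operatorname{prox}}{}^\delta_{tf}$ replaces both expectations by averages over the same $N$ independent samples, drawn afresh at each call.

The bias is at most $\sqrt{nt\delta}$ in dimension $n$; see Morales et al. (2026) and Contador et al. (2026) for refinements. Posterior means of this kind are themselves proximal operators (Gribonval, 2011; Darbon and Langlois, 2021). Naldi et al. (2026) use that fact to analyze the unsplit proximal point method at fixed temperature.

### 2.2 PDHG Without Extrapolation

For $\min_x f(x)+g(Ax)$ with $A\in\mathbb R^{m\times n}$, the HJ-PDHG iteration of Di et al. is

$$
\begin{aligned}
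y_{k+1}&=\operatorname{prox}^{\delta_k}_{\sigma g^*}(y_k+\sigma Ax_k)+e_k^y,\\
x_{k+1}&=\operatorname{prox}^{\delta_k}_{\tau f}(x_k-\tau A^\top y_{k+1})+e_k^x,
\end{aligned}\tag{1}
$$

where $e_k=(e_k^x,e_k^y)$ is the sampling error.

With exact proximals, this is the Arrow–Hurwicz method in the form of Zhu and Chan (2008). Its iterates can cycle (He et al., 2014). Positive extrapolation restores convergence under suitable step sizes (Chambolle and Pock, 2011; Banert et al., 2023; Upadhyaya, 2026). Without extrapolation, recent work on bilinear games bounds the gap of averaged iterates (Bailey et al., 2020; Nan et al., 2025, 2026).

Two older ideas are related to ours. Vanishing regularization can stabilize saddle point iterations (Bakushinskii and Polyak, 1974), and affine directions govern the oscillations of continuous-time saddle dynamics (Holding and Lestas, 2021). In (1), the regularization is implicit and can be exponentially weak. To our knowledge, its critical cooling rate has not been studied.

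## 3 HJ-Prox-based Operator Splitting at Fixed Step Size

Proofs are given in the appendices.

### 3.1 Existing Results

We use Prékopa's theorem that convolution preserves log-concavity, together with the following results.

**Theorem 3.1** (Combettes, 2001). *Let $T$ be an averaged map on $\mathbb R^n$ with a fixed point. If $\sum_k\|z_{k+1}-Tz_k\|<\infty$, then $z_k$ converges to a fixed point.*

**Theorem 3.2** (Di et al., 2026, Appendix B). *Let $f$ be convex and $L$-Lipschitz on $\mathbb R^n$. Put $J_\star=e^{2L^2t/\delta}$ and $M_\star=nt\delta+(2\sqrt{nt\delta}+3Lt)^2$. For $\alpha\in(0,1)$, $N\ge 8J_\star/\alpha$ and every $w$,*

$$
\mathbb P\Big(\|\widehat{\operatorname{prox}}{}^\delta_{tf}(w)-\operatorname{prox}^\delta_{tf}(w)\|>\sqrt{8J_\star M_\star/(\alpha N)}\Big)\le\alpha .
$$

**Theorem 3.3** (Brascamp and Lieb, 1976). *Under a probability density proportional to $e^{-\Psi}$, with $\Psi\in C^2$ and $\nabla^2\Psi\succ0$, every square-integrable $C^1$ function $\chi$ satisfies $\operatorname{Var}\chi\le\mathbb E[\nabla\chi^\top(\nabla^2\Psi)^{-1}\nabla\chi]$.*

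### 3.2 Convergence Analysis of HJ-PDHG

**Assumption 3.4.** The functions $f$ and $g^*$ are proper, LSC and convex, and their domains have nonempty interior. The step sizes satisfy $\tau\sigma\|A\|^2<1$. There is exactly one point $z^*=(x^*,y^*)$ such that

$$
u^*:=-A^\top y^*\in\partial f(x^*),\qquad v^*:=Ax^*\in\partial g^*(y^*).
$$

**Definition 3.5** (Critical Depth). The *height* of $x$ is

$$
H_f(x)=f(x)-f(x^*)-\langle u^*,x-x^*\rangle+\frac{\|x-x^*\|^2}{2\tau}.
$$

The directions that are *flat below height* $c>0$ form the subspace

$$
V_f(c)=\{u-u^*:\ u\in\partial f(x),\ H_f(x)<c\}^\perp .
$$

Define $V_g(c)$ in the same way from $g^*,y^*,v^*,\sigma$. A *flat pair at level* $c$ consists of unit vectors $p\in V_f(c)$ and $q\in V_g(c)$ with $Ap=sq$ and $A^\top q=sp$ for some $s>0$. The *critical depth* is

$$
d_\star=\sup\{c>0:\text{there is a flat pair at level }c\},\qquad \sup\emptyset=0 .
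$$

The depth is zero if $f$ or $g^*$ is strictly convex. It is finite unless each of them is finite and affine on some entire line. Both facts follow from Lemma A.3.

Fix tolerances $\varepsilon_k\ge0$. A *run* is a sequence $z_k=(x_k,y_k)$, started at any time and any point, that satisfies (1) with $\|e_k\|\le\varepsilon_k$. We call $z^*$ *stable* if, for each neighborhood of $z^*$, all runs started sufficiently late and sufficiently close to $z^*$ stay in that neighborhood.

**Theorem 3.6** (Slow Cooling). *Let Assumption 3.4 hold and let $\delta_k\to0$. Suppose that for some $d>d_\star$ and all large $k$,*

$$
|\delta_{k+1}-\delta_k|+\varepsilon_k\le e^{-d/\delta_k}.
$$

*Then $z^*$ is stable and every run converges to $z^*$.*

**Theorem 3.7** (Fast Cooling). *Let Assumption 3.4 hold. Suppose that $\sum_k\varepsilon_k<\infty$ and $\sum_k e^{-d/\delta_k}<\infty$ for some $0<d<d_\star$. Then the conclusion of Theorem 3.6 is false. Specifically, if $z^*$ is stable, every neighborhood of $z^*$ contains an open ball such that no run started there at a sufficiently late time has $x_k\to x^*$.*

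*Stability, and hence this nonconvergence, holds in both of the following cases.*

1. *$\sum_k\sqrt{\delta_k}<\infty$.*
2. *$\delta_k=c/\log(k+2)$ and $\varepsilon_k\le(k+2)^{-2}$, where $c\in(0,d_\star)$ avoids an exceptional set of at most $\min(m,n)$ values.*

For $\delta_k=c/\log(k+2)$ we have $|\delta_{k+1}-\delta_k|=o(e^{-c/\delta_k})$. The two theorems therefore meet at $c=d_\star$.

**Corollary 3.8** (Sampled HJ-PDHG). *Let Assumption 3.4 hold with $f$ and $g^*$ both $L$-Lipschitz. Run sampled HJ-PDHG from any initial point at time zero.*

1. *Let $\delta_k=c/\log(k+2)$ and $N_k\ge(k+2)^{7+2L^2\max(\tau,\sigma)/c}$. If $c>d_\star$, then $z_k\to z^*$ almost surely. If $c<d_\star$ is not exceptional, then $\mathbb P(x_k\to x^*)<1$.*
2. *Let $\delta_k=(\log(k+2))^{-1/2}$ and $N_k=(k+2)^2$. If $d_\star<\infty$, then $z_k\to z^*$ almost surely.*
3. *If $d_\star>0$ and the schedules satisfy Assumption 3.7 of Di et al. for both step sizes, then $\mathbb P(x_k\to x^*)<1$.*

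The assumption in part 3 requires $N_k\ge8J_\star/\alpha_k$ and summability of $\sqrt{\delta_k}$, of $\alpha_k$, and of the error bounds in Theorem 3.2. Part 3 and the first example in Section 4 show that Theorem 3.10 of Di et al. is false for the iteration as printed. They say nothing against an extrapolated version.

### 3.3 Convergence Analysis of HJ-PGD, HJ-DRS and HJ-DYS

Consider $\min f+g+h$, where all terms are proper, LSC and convex, and $h$ is $L'$-smooth. Fix $0<t<2/L'$ and iterate

$$
x_k=\mathsf P_k(z_k),\qquad
y_k=\widehat{\operatorname{prox}}{}^{\delta_k}_{tg}\big(2x_k-z_k-t\nabla h(x_k)\big),\qquad
z_{k+1}=z_k+y_k-x_k. \tag{2}
$$

Here $\mathsf P_k$ is either always $\operatorname{prox}_{tf}$ or always $\widehat{\operatorname{prox}}{}^{\delta_k}_{tf}$. Taking $h=0$ gives DRS. Taking $f=0$ with its exact proximal gives PGD.

The exact iteration map $T$ is averaged (Davis and Yin, 2017). For $z\in\operatorname{Fix}T$, put

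$$
x=\operatorname{prox}_{tf}(z),\qquad u=(z-x)/t\in\partial f(x),\qquad v=-u-\nabla h(x)\in\partial g(x).
$$

The *cost* of $z$ is $\frac t2\|v\|^2$ if only $g$ is sampled, and $\frac t2\max(\|u\|^2,\|v\|^2)$ otherwise. Let $c_\star$ be the infimum of the cost over $\operatorname{Fix}T$.

We say that (2) *succeeds* if $z_k\to z\in\operatorname{Fix}T$ and $x_k\to\operatorname{prox}_{tf}(z)$. For PGD, this means convergence to a minimizer.

**Theorem 3.9** (Sampling Threshold). *Suppose that $\operatorname{Fix}T\ne\emptyset$, the sampled functions are real-valued, and $\sum_k\sqrt{\delta_k}<\infty$. Put $\underline c=\liminf_k\delta_k\log N_k$. From every initial point:*

1. *If $\underline c<c_\star$, success has probability zero.*
2. *If $\underline c>c_\star$, success has positive probability.*
3. *If the sampled functions are $L$-Lipschitz and $\underline c>tL^2/2$, success has probability one. The constant $tL^2/2$ cannot be lowered over this class.*

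**Theorem 3.10** (Limit for Denoising). *Apply HJ-PGD with $0<t\le1$ to $h(x)=\frac12\|x-x^{\rm obs}\|^2$ and a real-valued convex $g$. Suppose that $\sum_k\sqrt{\delta_k}<\infty$ and $\delta_k\log N_k\to c\in[0,\infty)$. Then, almost surely,*

$$
x_k\to\arg\min\big\{h(x)+g(x):\ \|x-x^{\rm obs}\|\le\sqrt{2c/t}\big\}.
$$

For $0<c<c_\star$, a Lagrange multiplier shows that this limit minimizes $h+\lambda g$ for some $\lambda<1$. With a fixed sample size, $c=0$ and the limit is the noisy data. Any denoising observed with fixed $N$ under such a schedule is therefore transient.

### 3.4 Why Slow Cooling?

Along a flat pair, exact PDHG rotates around the saddle point without losing energy. HJ-Prox averages over distant points, so it detects curvature that the iterates never visit. Curvature at height $c$ contributes friction of order $e^{-c/\delta}$. The least damped rotation thus has friction of exponential order $e^{-d_\star/\delta}$, and it survives if its total friction is finite.

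Sampling imposes a separate limit. At low temperature, $N$ samples reach a distance of about $\sqrt{2t\delta\log N}$, and the estimator approximates the proximal restricted to that ball. At a fixed point of a splitting method, each proximal must still move its input by $t$ times a subgradient. The ball has to be large enough to allow this move.

## 4 Examples

**A bilinear game.** Let $A$ be invertible, and let $f$ and $g^*$ be the indicators of centered Euclidean balls of radii $R_1$ and $R_2$. The unique saddle point is the origin. Every direction is flat until the boundary is reached, and none is flat afterward. Hence

$$
d_\star=\min\{R_1^2/(2\tau),\ R_2^2/(2\sigma)\}.
$$

Replacing the indicators by distance functions gives a Lipschitz problem of the same depth.

**Basis pursuit.** Let $f=\|\cdot\|_1$ and $g^*(y)=\langle b,y\rangle$, and suppose the saddle point is unique. Then $V_g(c)=\mathbb R^m$, and $V_f(c)$ is spanned by the coordinates $i$ with $(x_i^*)^2\ge2\tau c$. Therefore

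$$
d_\star=\max_p\ \min_{i:\,p_i\ne0}\frac{(x_i^*)^2}{2\tau},
$$

where $p$ ranges over right singular vectors with positive singular value. If none is supported within the support of $x^*$, then $d_\star=0$ and every $c>0$ gives convergence.

## 5 Limitations and Future Work

Our results are asymptotic, and we report no experiments. Logarithmic cooling removes bias slowly, so polynomial sample sizes per iteration do not imply polynomial cost in the target accuracy.

We do not treat nonunique saddle points or the boundary cases $c=d_\star$ and $\underline c=c_\star$. At the exceptional values in Theorem 3.7, we prove only that stability and convergence of all runs cannot both hold. The sample exponent in Corollary 3.8(1) is not optimized. Finding its exact value would require balancing sampling noise against friction.

## 6 Conclusion

In the settings studied here, fixed-step HJ-Prox splitting is governed by two quantities. The product $\delta_k\log N_k$ decides whether the samples reach the proximal point. For PDHG without extrapolation, the product $\delta_k\log k$ decides whether smoothing lasts long enough to damp rotations. Both thresholds are explicit, and both favor slow cooling.

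## A Properties of HJ-Prox

Constants $C$ may change between lines and do not depend on $\delta$ or $k$.

Let $\varphi$ be proper, LSC and convex on $\mathbb R^r$, with a domain of nonempty interior. Write $\varphi_t$ for its Moreau envelope, and put

$$
U_{t,\delta}(w)=-\delta\log\mathbb E_{Y\sim\mathcal N(w,t\delta I)}e^{-\varphi(Y)/\delta}.
$$

Let $\pi_w$ have density proportional to $\exp(-[\varphi(y)+\|y-w\|^2/(2t)]/\delta)$. Differentiation gives $\operatorname{prox}^\delta_{t\varphi}=\mathrm{Id}-t\nabla U_{t,\delta}$, with Jacobian

$$
J_\delta(w)=\operatorname{Cov}(\pi_w)/(t\delta)=I-t\nabla^2U_{t,\delta}(w).
$$

By Prékopa's theorem, $U_{t,\delta}$ is convex, so $0\prec J_\delta\preceq I$. Thus HJ-Prox is a 1-Lipschitz gradient of a convex function. In particular, it is firmly nonexpansive.

**Lemma A.1.** *Fix $t$, let $\delta,\delta'\le1$, and put $p=\operatorname{prox}_{t\varphi}(w)$.*

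1. *Under $\pi_w$, $\|Y-p\|$ is stochastically dominated by the norm of a $\mathcal N(0,t\delta I)$ vector. Hence $\|\operatorname{prox}^\delta_{t\varphi}(w)-p\|\le\sqrt{rt\delta}$.*
2. *$\sup_w\|\operatorname{prox}^\delta_{t\varphi}(w)-\operatorname{prox}^{\delta'}_{t\varphi}(w)\|\le C|\sqrt\delta-\sqrt{\delta'}|$.*
3. *Uniformly on bounded sets, $J_\delta\succeq\delta^{2r}I/C$, and $U_{t,\delta}\to\varphi_t$ as $\delta\to0$. For Lipschitz $\varphi$, this convergence is uniform on $\mathbb R^r$.*

*Proof.* Put $\Psi(y)=\varphi(p+y)+\|p+y-w\|^2/(2t)-\varphi_t(w)$. The function $\Psi(y)-\|y\|^2/(2t)$ is convex, nonnegative and zero at the origin. It is therefore nondecreasing on rays. Polar coordinates give part 1; compare the radial dominance method of Contador et al. (2026).

Since $\Psi(y)/2\ge\Psi(y/2)$, a change of variables gives $\mathbb E e^{\Psi(Y-p)/(2\delta)}\le2^r$. The $\delta$-derivative of HJ-Prox is $\operatorname{Cov}(Y,\Psi(Y-p))/\delta^2$. Its norm is at most $C\delta^{-1/2}$ by Cauchy–Schwarz, which proves part 2.

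Let $Z=\int e^{-\Psi/\delta}$. Since $\Psi(\delta y)\le\delta\Psi(y)$,

$$
\delta^r\int e^{-\Psi}\le Z\le(2\pi t\delta)^{r/2}.
$$

The integral on the left is positive and continuous in $w$. For $L$-Lipschitz $\varphi$, it is bounded below uniformly because $\Psi(y)\le2L\|y\|+\|y\|^2/(2t)$. This proves the convergence of $U_{t,\delta}=\varphi_t-\delta\log(Z/(2\pi t\delta)^{r/2})$.

It also bounds the density of $\pi_w$ by $C\delta^{-r}$. Gaussians maximize entropy for a given covariance, so $\det\operatorname{Cov}(\pi_w)\ge\delta^{2r}/C$. Every eigenvalue of this covariance is at most $t$, and the bound on $J_\delta$ follows. ∎

For the rest of this appendix, assume $\varphi\ge0=\varphi(0)$. Put $P_\delta=\operatorname{prox}^\delta_\varphi$ and

$$
V(c)=\{u\in\partial\varphi(x):\ \varphi(x)+\|x\|^2/2<c\}^\perp .
$$

**Lemma A.2** (Lower Bound on Friction). *For $c,\gamma>0$, there are $\rho,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\|\bar w\|\le\rho$ and $\zeta\in\mathbb R^r$. Put $a=P_\delta(\bar w+\zeta)-P_\delta(\bar w)$ and $b=\zeta-a$. Then*

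$$
\|b\|^2+\operatorname{dist}(a,V(c))^2\le e^{c/\delta}(1+\|\zeta\|)\langle a,b\rangle+\gamma\|a\|^2 .
$$

*Proof.* **Step 1: the Jacobian.** Choose a basis of $V(c)^\perp$ consisting of vectors $u_i\in\partial\varphi(x_i)$ with $\varphi(x_i)+\|x_i\|^2/2<c$. For $\epsilon\in(0,1)$, put $t=1-\epsilon$ and $y_i=x_i+\epsilon u_i$. Then $\nabla\varphi_\epsilon(y_i)=u_i$ and $\varphi_\epsilon(y_i)=\varphi(x_i)+\epsilon\|u_i\|^2/2$. Fix $\epsilon$ small and $c'\in(0,c)$ so that

$$
\varphi_\epsilon(y_i)+\|y_i\|^2/(2t)<c'\quad\text{for all }i.
$$

Write $U=U_{1,\delta}$ and $U'=U_{\epsilon,\delta}$. By the heat semigroup property,

$$
(2\pi t\delta)^{-r/2}\exp\big(-[U'(y)+\|y-w\|^2/(2t)-U(w)]/\delta\big)
$$

is a probability density. If $Y$ has this density, then $\nabla U(w)=\mathbb E\nabla U'(Y)$. Put $B=\nabla^2U'(Y)$, so that $0\preceq B\preceq I/\epsilon$. Theorem 3.3, applied to linear functions, gives

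$$
\nabla^2U(w)=\frac It-\frac{\operatorname{Cov}Y}{t^2\delta}\succeq\mathbb E[B(I+tB)^{-1}].
$$

A second application gives, for every $v$,

$$
\operatorname{Var}\langle v,\nabla U'(Y)\rangle
\le t\delta\,\mathbb E[v^\top B^2(I+tB)^{-1}v]
\le\frac\delta\epsilon\,v^\top(I-J_\delta(w))v. \tag{3}
$$

Fix $\eta>0$. By Lemma A.1, there are small balls around the $y_i$, and a radius $\rho$, such that the following holds for $\|w\|\le2\rho$ and small $\delta$. The variable $Y$ lies in the $i$th ball with probability at least $e^{-c'/\delta}$, and on that ball

$$
\|\nabla U'(y)-\nabla U(w)-u_i\|\le\eta .
$$

Here we used $\|\nabla U(w)\|\le\|w\|+\sqrt{r\delta}$. The variance in (3) is therefore at least $e^{-c'/\delta}(\frac12\langle v,u_i\rangle^2-\eta^2\|v\|^2)$. Summing over $i$ gives

$$
\operatorname{dist}(v,V(c))^2\le Ce^{c'/\delta}v^\top(I-J_\delta(w))v+C\eta^2\|v\|^2, \tag{4}
$$

with $C$ independent of $\eta$.

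**Step 2: small increments.** Let $\|\zeta\|\le\rho$, and let $\bar J$ be the average of $J_\delta$ on $[\bar w,\bar w+\zeta]$. Then $a=\bar J\zeta$, so Lemma A.1(3) gives

$$
\|b\|^2\le\zeta^\top(I-\bar J)\zeta\le C\delta^{-2r}\langle a,b\rangle .
$$

Averaging (4) on this segment with $v=\zeta$ yields

$$
\|b\|^2+\operatorname{dist}(a,V(c))^2\le C\delta^{-2r}e^{c'/\delta}\langle a,b\rangle+C\eta^2\|\zeta\|^2. \tag{5}
$$

**Step 3: large increments.** Suppose $\lambda=\rho/\|\zeta\|<1$. Let $(a',b')$ be the pair associated with $\lambda\zeta$, and write $a'=\lambda a+e$ and $b'=\lambda b-e$. Expanding shows that

$$
(1-\lambda)\langle a',b'\rangle+\lambda\langle a-a',b-b'\rangle+\|e\|^2=\lambda(1-\lambda)\langle a,b\rangle .
$$

Each term on the left is nonnegative by firm nonexpansiveness. Thus both $\langle a',b'\rangle$ and $\|e\|^2$ are at most $\lambda\langle a,b\rangle$. Apply (5) to $\lambda\zeta$ and divide by $\lambda^2$. This proves (5) for $\zeta$, with an additional factor $\|\zeta\|/\rho$ in the first term on the right.

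Finally, use $\|\zeta\|^2\le2\|a\|^2+2\|b\|^2$, take $\eta$ small, and then take $\delta_0$ small. ∎

**Lemma A.3** (Upper Bound on Friction). *For $c>0$, define*

$$
\tilde\varphi(x)=\sup\{\varphi(x')+\langle u',x-x'\rangle:\ u'\in\partial\varphi(x'),\ \varphi(x')+\|x'\|^2/2<c\}.
$$

*Then $0\le\tilde\varphi\le\varphi$, the function $\tilde\varphi$ is invariant under translations in $V(c)$, and $\tilde\varphi=\varphi$ on $\Omega=\{x:\tilde\varphi(x)+\|x\|^2/2<c\}$. For each $d<c$ there is $\rho>0$ such that, for small $\delta$,*

$$
\sup_{\|w\|\le\rho}\|P_\delta(w)-\operatorname{prox}^\delta_{\tilde\varphi}(w)\|\le e^{-d/\delta}.
$$

*Proof.* The first two claims follow from the definition. Suppose $x\in\Omega$ and $\tilde\varphi(x)<\varphi(x)$. The map $\lambda\mapsto\varphi_\lambda(x)$ is continuous, with limits $\varphi(x)$ at zero and $0$ at infinity. We can therefore choose $\lambda$ with

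$$
\tilde\varphi(x)<\varphi_\lambda(x)<c-\|x\|^2/2 .
$$

The point $x'=\operatorname{prox}_{\lambda\varphi}(x)$ satisfies $\|x'\|\le\|x\|$ and $\varphi(x')\le\varphi_\lambda(x)$. It is admissible in the supremum, with $u'=(x-x')/\lambda$. Hence $\tilde\varphi(x)\ge\varphi(x')+\|x-x'\|^2/\lambda\ge\varphi_\lambda(x)$, a contradiction.

The unnormalized densities defining the two HJ proximals thus agree on the bounded set $\Omega$. For $y\notin\Omega$, $\|w\|\le\rho$ and $0<\eta<1/2$,

$$
\tilde\varphi(y)+\tfrac12\|y-w\|^2\ge(1-2\eta)c+\tfrac\eta2\|y\|^2-\rho^2/(2\eta).
$$

Both normalizing integrals are at least $e^{-(\rho^2/2+o(1))/\delta}$, by Lemma A.1(3). Choose $\eta$ small and then $\rho$ small. Under either probability measure, the integral of $1+\|y\|$ over $\Omega^c$ is then $o(e^{-d/\delta})$. This proves the last claim. ∎

## B An Energy Bound for Varying Proximals

Under Assumption 3.4, change variables to $(x-x^*)/\sqrt\tau$ and $(y-y^*)/\sqrt\sigma$. Subtract from $f$ and $g^*$ their supporting affine functions with slopes $u^*$ and $v^*$. This preserves the form of (1), the heights and the flat pairs. It changes the tolerances only by a constant factor.

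In Appendices B–D we may therefore assume

$$
\tau=\sigma=1,\quad\|A\|<1,\quad z^*=0,\quad f,g^*\ge0,\quad f(0)=g^*(0)=0 .
$$

Put $\varphi(x,y)=f(x)+g^*(y)$ and $r=n+m$. Then $V(c)=V_f(c)\times V_g(c)$. Write $P_0=\operatorname{prox}_\varphi$, and define

$$
W(z',z)=(x'-A^\top y,\ y'+Ax'),\qquad Kz=(A^\top y,-Ax).
$$

Iteration (1) becomes $z_{k+1}=P_{\delta_k}(W(z_k,z_{k+1}))+e_k$. This recursion is explicit because $P_\delta$ acts separately on the two blocks.

We use the energy $\mathcal E(z)=\|z\|^2+\langle Ax,y\rangle\ge\frac12\|z\|^2$, as in Bailey et al. (2020). It satisfies

$$
\mathcal E(z')-\mathcal E(z)=\langle W(z',z)-z,\ z+z'\rangle. \tag{6}
$$

In particular, it is preserved by the invertible linear map $M$ defined by $Mz=W(z,Mz)$.

The next proof adapts the multiplier method of Zames and Falb (1968) and the homotopy argument of Megretski and Rantzer (1997).

**Lemma B.1.** *Let $Q_0,\dots,Q_T$ be 1-Lipschitz gradients of convex functions, acting separately on the two blocks, with $Q_k(0)=0$. Suppose that for $0\le k\le T$,*

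$$
a_k=Q_k(\zeta_k),\qquad\zeta_k=W(a_{k-1},a_k)+\xi_k,\qquad b_k=\zeta_k-a_k .
$$

*Put $\mathcal V=\sum_{k<T}\|Q_{k+1}-Q_k\|_\infty$ and $\Lambda=\|a_{-1}\|+\sum_k\|\xi_k\|+\mathcal V$. For an absolute constant $C_0\ge1$,*

$$
\max_k\|a_k\|\le C_0\Lambda,\qquad\sum_k\langle a_k,b_k\rangle\le C_0\Lambda^2 .
$$

*Proof.* Absorb $a_{-1}$ into $\xi_0$. For $k<0$, set all vectors to zero and $Q_k=Q_0$. For $k>T$, continue the recursion with $Q_k=Q_T$ and $\xi_k=0$. In Steps 1–3, assume $a\in\ell^2$.

**Step 1: convexity.** Write $Q_k=\nabla\psi_k$ with $\psi_k(0)=0$. Put

$$
\alpha_k=\psi_k(\zeta_k)-\tfrac12\|a_k\|^2,\qquad\beta_k=\langle a_k,b_k\rangle-\alpha_k .
$$

Every 1-smooth convex function satisfies

$$
\psi(\zeta)\ge\psi(\zeta')+\langle\nabla\psi(\zeta'),\zeta-\zeta'\rangle+\tfrac12\|\nabla\psi(\zeta)-\nabla\psi(\zeta')\|^2 .
$$

Taking either point to be zero gives $\alpha_k,\beta_k\ge0$. Applying the inequality to $\psi_k,\zeta_k,\zeta_l$, with $a'=Q_k(\zeta_l)$, gives

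$$
\langle b_k,a'\rangle\le\alpha_k+\langle a',\zeta_l\rangle-\tfrac12\|a'\|^2-\psi_k(\zeta_l).
$$

Let $\Delta=\|Q_k-Q_l\|_\infty$. We have $\|a'-a_l\|\le\Delta$, $|\psi_k(\zeta_l)-\psi_l(\zeta_l)|\le\Delta\|\zeta_l\|$, and $\|b_i\|\le\|\zeta_i\|$ for every $i$. Therefore

$$
\langle b_k,a_l\rangle\le\alpha_k+\beta_l+3\|Q_k-Q_l\|_\infty\|\zeta\|_\infty. \tag{7}
$$

Summing, the correlations $\Gamma_j=\sum_k\langle b_k,a_{k-j}\rangle$ satisfy

$$
\Gamma_j\le\Gamma_0+3|j|\mathcal V\|\zeta\|_\infty. \tag{8}
$$

**Step 2: a frequency inequality.** Write $a_k=(x_k,y_k)$, $R_j=\sum_k\langle a_k,a_{k-j}\rangle$ and $S_j=\sum_k\langle y_k,Ax_{k-j}\rangle$. Then

$$
\ell_j:=\sum_k\langle b_k-\xi_k,a_{k-j}\rangle=R_{j-1}-R_j+S_{1-j}-S_j .
$$

In particular, $\ell_{1-j}=-\ell_j$. With $\hat a(\omega)=\sum_k a_ke^{-ik\omega}$, Parseval's identity gives

$$
\ell_j=\int_0^\pi\sin\big((j-\tfrac12)\omega\big)\nu(\omega)\,d\omega,\qquad
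\pi\nu=2\sin(\omega/2)\|\hat a\|^2-2\operatorname{Im}\big(e^{-i\omega/2}\hat y^*A\hat x\big).
$$

Since $\|A\|\le1$, we have $\nu\ge0$ on $[\pi/3,\pi]$.

Let $\theta(\omega)=\cos^2(3(\pi-\omega)/4)$ on $[\pi/3,\pi]$, and let $\theta=0$ on $[0,\pi/3]$. Expand $\theta=\sum_{j\ge1}\theta_j\sin((j-\frac12)\omega)$. With $l=2j-1$,

$$
\frac\pi2(-1)^{j-1}\theta_j=\int_0^{\pi/3}(1+\cos3s)\cos(ls)\,ds=
\begin{cases}\dfrac{9\sin(l\pi/3)}{l(9-l^2)},&l\ne3,\\[2mm] \pi/6,&l=3.\end{cases}
$$

Thus $\sum_j j|\theta_j|<\infty$ and $\frac\pi2\theta_1=9\sqrt3/16>0.97$. For $l\ge5$ we have $l^2-9\ge16l^2/25$, and $\sum_{l\ge5,\ l\text{ odd}}l^{-3}\le0.018$. It follows that

$$
\frac\pi2\sum_{j\ge2}|\theta_j|\le\frac\pi6+\frac{\sqrt3}2\cdot\frac{225}{16}\cdot0.018<0.75,
\qquad\text{so}\qquad\sum_{j\ge2}|\theta_j|\le\tfrac45\theta_1 .
$$

Since $\sum_j\theta_j\ell_j=\int\theta\nu\ge0$ and $\ell_1=-\ell_0$,

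$$
\theta_1\ell_0\le\sum_{j\ge2}|\theta_j||\ell_j| .
$$

Put $\kappa=\sup_j|\sum_k\langle\xi_k,a_{k-j}\rangle|$. Then $\ell_0\ge\Gamma_0-\kappa$. By (8), for $j\ge2$,

$$
|\ell_j|=\max(\ell_j,\ell_{1-j})\le\Gamma_0+\kappa+3j\mathcal V\|\zeta\|_\infty .
$$

Combining these inequalities gives

$$
\Gamma_0\le9\kappa+C\mathcal V\|\zeta\|_\infty. \tag{9}
$$

When $\mathcal V=0$, this derivation applies to any input $\xi\in\ell^2$ for which $a\in\ell^2$.

**Step 3: energy.** Sum (6) over $k>i$ and use (7). This gives

$$
\mathcal E(a_i)\le2\Gamma_0+3\mathcal V\|\zeta\|_\infty+2\|\xi\|_1\|a\|_\infty .
$$

Also $\kappa\le\|\xi\|_1\|a\|_\infty$ and $\|\zeta\|_\infty\le3\|a\|_\infty+\|\xi\|_1$. By (9), $\|a\|_\infty^2+\Gamma_0\le C\Lambda(\|a\|_\infty+\Lambda)$. Both assertions follow.

**Step 4: removing square summability.** For a constant map $Q$, call $\lambda\in(0,1)$ *good* if the recursion with $\lambda Q$ sends every $\ell^2$ input supported on $k\ge0$ to an $\ell^2$ output. The linear operator $a\mapsto(W(a_{k-1},a_k))_k$ is causal and has $\ell^2$ norm at most 2. Hence $1/4$ is good.

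For the map $\lambda Q$, firm nonexpansiveness of $Q$ gives $\langle a_k,b_k\rangle\ge(1/\lambda-1)\|a_k\|^2$. If $\lambda$ is good, (9) therefore implies

$$
\|a\|_2\le\frac{9\lambda}{1-\lambda}\|\xi\|_2 .
$$

By causality, this also holds on every initial time interval.

Suppose $a$ solves the recursion for some $\lambda'>\lambda$. Then $\tilde a=(\lambda/\lambda')a$ solves it for $\lambda$, with input $\xi_k+(\lambda'/\lambda-1)W(\tilde a_{k-1},\tilde a_k)$. The preceding bound shows that $\lambda'$ is good whenever $18(\lambda'-\lambda)<1-\lambda$. Thus every $\lambda\in[1/4,1)$ is good.

Now replace each $Q_k$ by $\lambda Q_k$. These maps are constant after time $T$, so the output is in $\ell^2$ and Steps 1–3 apply. Let $\lambda\uparrow1$ on the finite interval $[0,T]$. ∎

## C Proof of Theorem 3.6

We first note that

$$
V(c)\cap\ker K=\{0\}\qquad\text{for every }c>0. \tag{10}
$$

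Indeed, for $z$ in this intersection, Lemma A.3 gives $\varphi(sz)=0$ for small $s$. Then $-K(sz)=0\in\partial\varphi(sz)$, so $sz$ is a saddle point. Uniqueness gives $z=0$.

**Lemma C.1** (Smoothed Saddle Points). *For small $\delta$, there are points $\bar z_\delta=P_\delta((I-K)\bar z_\delta)$ with $\bar z_\delta\to0$. For each $c>0$ and all sufficiently small $\delta,\delta'$,*

$$
\|\bar z_{\delta'}-\bar z_\delta\|\le Ce^{c/\delta}\|P_{\delta'}-P_\delta\|_\infty .
$$

*Proof.* Put $G_\delta(z)=z-P_\delta((I-K)z)$. The only zero of $G_0$ is the origin. Since $K$ is skew, the inequality $\langle P_0w,w-P_0w\rangle\ge0$ at $w=(I-K)z$ reads

$$
\langle G_0(z),(I+K)z\rangle\ge\|G_0(z)\|^2 .
$$

By Lemma A.1(1), on any fixed sphere about the origin we have $\langle(I+K)^\top G_\delta(z),z\rangle>0$ for small $\delta$. Brouwer's theorem gives a zero of $G_\delta$ inside that sphere. Let $\bar z_\delta$ be a zero of least norm.

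Put $z=\bar z_{\delta'}-\bar z_\delta$ and $\Delta=\|P_{\delta'}-P_\delta\|_\infty$. Apply Lemma A.2 with $\bar w=(I-K)\bar z_\delta$ and $\zeta=(I-K)z$. Then $a=z+e$ and $b=-Kz-e$ with $\|e\|\le\Delta$, so $\langle a,b\rangle\le2\Delta\|z\|$. By (10),

$$
\|z\|^2\le C\big(\|Kz\|^2+\operatorname{dist}(z,V(c))^2\big)
\le C\big(e^{c/\delta}\Delta\|z\|+\gamma\|z\|^2+\Delta^2\big).
$$

Taking $\gamma$ small proves the bound. ∎

**Lemma C.2.** *If $c>d_\star$, then all vectors $a_0,\dots,a_r$ satisfy*

$$
\|a_0\|^2\le C\sum_{i=1}^r\Big(\operatorname{dist}(a_i,V(c))^2+\|W(a_{i-1},a_i)-a_i\|^2\Big).
$$

*Proof.* It suffices to show that the quadratic form on the right is positive definite. If it vanishes, then $a_i=M^ia_0\in V(c)$ for $1\le i\le r$. If $a_0\ne0$, the Cayley–Hamilton theorem gives a nonzero $M$-invariant subspace of $V(c)$. Its complexification contains an eigenvector $(p,q)$ with eigenvalue $\mu\ne0$, and

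$$
(\mu-1)q=Ap,\qquad(\mu-1)p=-\mu A^\top q .
$$

By (10), $\mu\ne1$. Thus $p\ne0$ and $A^\top Ap=-(\mu-1)^2p/\mu$. This eigenvalue of $A^\top A$ is nonzero, hence positive. A nonzero real or imaginary part $p'$ of $p$ is an eigenvector in $V_f(c)$ with $Ap'\in V_g(c)$. Normalizing gives a flat pair at level $c$, which contradicts $c>d_\star$. ∎

*Proof of Theorem 3.6.* Fix $d_\star<c_1<c_2<d$, and put $\mu_k=e^{-c_1/\delta_k}$. The hypothesis gives $|1/\delta_{k+1}-1/\delta_k|\le\mu_k$ for large $k$. Since $1/\delta_k\to\infty$,

$$
\sum_k\mu_k=\infty,\qquad\mu_{k+1}/\mu_k\to1 .
$$

Write $\bar z_k=\bar z_{\delta_k}$, and center the run by setting

$$
a_k=z_{k+1}-e_k-\bar z_k,\qquad Q_k(\zeta)=P_{\delta_k}((I-K)\bar z_k+\zeta)-\bar z_k .
$$

These satisfy the recursion of Lemma B.1 with $\xi_k=W(e_{k-1}+\bar z_{k-1}-\bar z_k,\ e_k)$. We take the error preceding the start of a run to be zero. Apply Lemma A.1(2), and Lemma C.1 with an exponent smaller than $d-c_2$. For large $k$, they give

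$$
\|\xi_k\|+\|Q_{k+1}-Q_k\|_\infty\le e^{-c_2/\delta_k}=o(\mu_k). \tag{11}
$$

**Claim.** For each $\eta\in(0,1]$, there is $k_\eta$, independent of the run, with the following property. If $s\ge k_\eta$, $\varrho\ge\eta$ and $\|a_{s-1}\|\le\varrho$, then for some $s'\ge s$,

$$
\|a_{s'}\|\le\varrho/2,\qquad\max_{s\le k\le s'}\|a_k\|\le2C_0\varrho .
$$

Let $\Theta$ be a constant chosen below, and let $T$ be the first index with $\sum_{k=s}^T\mu_k\ge\Theta(1+\varrho)$. Since $1+\varrho\le2\varrho/\eta$, the left side of (11) sums to at most $\varrho$ over $[s,T+r]$ when $k_\eta$ is large. Put $D_k=\langle a_k,b_k\rangle\ge0$. On this interval, Lemma B.1 gives

$$
\|a_k\|\le2C_0\varrho,\qquad\|\zeta_k\|\le C\varrho,\qquad\sum_kD_k\le4C_0\varrho^2 .
$$

Apply Lemmas C.2 and A.2 at level $c_1$, noting that $W(a_{k-1},a_k)-a_k=b_k-\xi_k$. For $s\le k\le T$,

$$
\|a_k\|^2\le C_1\frac{1+\varrho}{\mu_k}\sum_{i=1}^rD_{k+i}+C_1\gamma\varrho^2+C_1\sum_{i=1}^r\|\xi_{k+i}\|^2 .
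$$

The constant $C_1$ is independent of $\gamma,\eta,\varrho$ and $\Theta$. Choose $\gamma$ small and $k_\eta$ large so that the last two terms total at most $\varrho^2/8$. If $\|a_k\|>\varrho/2$ throughout $[s,T]$, then multiplying by $\mu_k$ and summing gives

$$
\Theta(1+\varrho)\varrho^2/8\le4rC_0C_1(1+\varrho)\varrho^2 .
$$

This is false for $\Theta=33rC_0C_1$, which proves the claim.

Repeated halving brings $\|a_k\|$ down to at most $\eta$. Repeated use of the claim with $\varrho=\eta$ then keeps it at most $2C_0\eta$. Since $\eta$ is arbitrary and $\bar z_k,e_k\to0$, this proves both convergence and stability. ∎

## D Proofs of Theorem 3.7 and Corollary 3.8

*Proof of Theorem 3.7.* Let $X(c)$ and $Y(c)$ be the spans of the first and second members of the flat pairs at level $c$. They are nonincreasing in $c$ and satisfy $AX(c)=Y(c)$ and $A^\top Y(c)=X(c)$. The *exceptional values* are the jump points of $\dim X(c)$. There are at most $\min(m,n)$ of them.

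**Nonconvergence.** Fix $d<c_+<d_\star$. Let $\Pi$ be the orthogonal projection onto $S=X(c_+)\times Y(c_+)\ne\{0\}$. Then $\Pi W(z',z)=W(\Pi z',\Pi z)$.

Apply Lemma A.3 at level $c_+$ to $f$ and $g^*$ separately. Let $\tilde\varphi$ be the sum of the resulting functions, and let $\tilde P_\delta$ be its HJ-Prox. Since $\tilde\varphi$ is invariant along $S$, the map $\tilde P_\delta$ splits into the identity on $S$ and the HJ-Prox of $\tilde\varphi|_{S^\perp}$.

There is a neighborhood $\mathcal U$ of zero such that, if $k$ is large and $z_k\in\mathcal U$, both proximal inputs lie in the balls of Lemma A.3. For such $k$,

$$
z_{k+1}=\tilde P_{\delta_k}(W(z_k,z_{k+1}))+\tilde e_k,\qquad
\|\tilde e_k\|\le C(\varepsilon_k+e^{-d/\delta_k}). \tag{12}
$$

Consequently $\Pi z_{k+1}=M\Pi z_k+O(\|\tilde e_k\|)$. Since $M$ preserves the norm $\mathcal E^{1/2}$,

$$
\big|\mathcal E(\Pi z_{k+1})^{1/2}-\mathcal E(\Pi z_k)^{1/2}\big|\le C(\varepsilon_k+e^{-d/\delta_k}). \tag{13}
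$$

The right side is summable.

Suppose zero is stable. Choose a small ball near zero on which $\|\Pi z\|$ is bounded below. Runs started there sufficiently late stay in $\mathcal U$, and (13) keeps $\|\Pi z_k\|$ bounded below. If $x_k\to0$, the projected $x$-update and the injectivity of $A^\top$ on $Y(c_+)$ would force $\Pi z_k\to0$. Hence $x_k\not\to0$.

**Stability in case 1.** By Lemma A.1(1), a run is an exact-proximal iteration with errors of size $O(\varepsilon_k+\sqrt{\delta_k})$. These are summable. Subtract each error from its iterate, as in Appendix C, and apply Lemma B.1 with $Q_k=P_0$.

**Stability in case 2.** Since $c$ is not exceptional, we may choose $0<c_-<c<d<c_+<d_\star$ with $X(c_-)=X(c_+)$. Consider the reduced problem obtained by restricting $\tilde\varphi$ and $K$ to $S^\perp$. Its domain has nonempty interior in $S^\perp$.

Its saddle point is unique. Indeed, let $z$ be a reduced saddle point. The saddle set is convex, so $-K(sz)\in\partial\tilde\varphi(sz)$ for $0\le s\le1$. This gives $\tilde\varphi(sz)\le\langle-K(sz),sz\rangle=0$. For small $s$, Lemma A.3 gives $\varphi(sz)=\tilde\varphi(sz)$. Since $\varphi\ge\tilde\varphi$, the point $sz$ is also an original saddle point. Thus $z=0$.

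Its depth is at most $c_-$. To see this, take a subgradient of $f$ or $g^*$ at a point of height below $c_-$. It remains a subgradient of the reduced function at the projected point, whose height is no larger. Every reduced flat pair at level $c_-$ is therefore an original flat pair. Such a pair would lie in both $S$ and $S^\perp$, so none exists.

By (12), while a run stays in $\mathcal U$, its $S^\perp$ component is a run of the reduced problem with tolerance $o(e^{-c/\delta_k})$. Theorem 3.6, with exponent $c>c_-$, keeps this component uniformly small for late starts near zero. Inequality (13) keeps the $S$ component small. Both bounds remain valid at the first step that would leave $\mathcal U$, so no such step occurs. This proves stability. ∎

*Proof of Corollary 3.8.* Apply Theorem 3.2 to each call, conditionally on the past.

- In part 1, take $\alpha_k=(k+2)^{-2}$. The error bound is $O(k^{-5/2})$, so $\varepsilon_k=(k+2)^{-2}$ is a valid tolerance for large $k$.
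- In part 2, take $\alpha_k=(k+2)^{-3/2}$. The error bound is $k^{-1/4+o(1)}$. Both it and $|\delta_{k+1}-\delta_k|$ are $o(e^{-d/\delta_k})$ for every $d$.
- In part 3, the error bounds and the $\alpha_k$ are summable by assumption.

By Borel–Cantelli, a tail of the sampled trajectory is almost surely a run. Theorem 3.6 gives the convergence statements.

For the failure statements, a sampled proximal lands in any prescribed open ball with positive probability, since all its samples may land there. At a fixed late time $k_0$, the state therefore lies in the ball from Theorem 3.7 with positive probability. Conditionally on this, all later errors meet their tolerances with probability at least $1-2\sum_{k\ge k_0}\alpha_k>0$. ∎

## E Proofs of Theorems 3.9 and 3.10

Let $\varphi$ be real-valued and convex on $\mathbb R^n$. Put

$$
\Psi_w(y)=\varphi(y)+\frac{\|y-w\|^2}{2t},\qquad
\mathcal I(w)=\frac{\|w-\operatorname{prox}_{t\varphi}(w)\|^2}{2t},\qquad
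p_R(w)=\operatorname*{arg\,min}_{\|y-w\|\le R}\Psi_w(y).
$$

Call an event *overwhelming* if its probability is at least $1-e^{-\kappa/\delta}$ for some $\kappa>0$ and all small $\delta$. Part 1 below uses the truncation argument of Chatterjee and Diaconis (2018). Part 2 is analogous to freezing in the random energy model (Derrida, 1981).

**Lemma E.1.** *Fix $\epsilon>0$. The following hold uniformly for $w$ in a bounded set.*

1. *If $\delta\log N\ge\mathcal I(w)+\epsilon$, then $\|\widehat{\operatorname{prox}}{}^\delta_{t\varphi}(w)-\operatorname{prox}_{t\varphi}(w)\|\le2\sqrt{nt\delta}$ overwhelmingly. For Lipschitz $\varphi$, this is uniform over all $w$.*
2. *Suppose $\delta\log N\to c<\infty$, and put $R=\sqrt{2tc}$. Overwhelmingly, all samples lie within $R+\epsilon$ of $w$, and $\|\widehat{\operatorname{prox}}{}^\delta_{t\varphi}(w)-p_R(w)\|\le2\epsilon$. The first of these assertions is uniform over all $w$.*

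*Proof.* For part 1, put $p=\operatorname{prox}_{t\varphi}(w)$. The density of $\pi_w$ relative to the proposal is $\lambda(y)=e^{(U_{t,\delta}(w)-\varphi(y))/\delta}$. By Lemma A.1(3) and local Lipschitz continuity, on a ball $B$ of small fixed radius about $p$,

$$
\lambda\le e^{(\mathcal I(w)+\epsilon/2)/\delta}\le Ne^{-\epsilon/(2\delta)} .
$$

Let $\chi(y)=(1,y-p)$. Bounding the variance on $B$ and the first moment outside $B$ gives

$$
\mathbb E\Big\|\frac1N\sum_i\lambda(Y_i)\chi(Y_i)-\int\chi\,d\pi_w\Big\|
\le Ce^{-\epsilon/(4\delta)}+2\int_{B^c}\|\chi\|\,d\pi_w .
$$

The last term is exponentially small in $1/\delta$ by Lemma A.1(1). By Markov's inequality, the normalized numerator and denominator of the estimator overwhelmingly have exponentially small errors. Adding the bias proves part 1.

For part 2, fix $\eta>0$. A union bound shows that some sample lies outside $B(w,R+\eta)$ with probability at most

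$$
\exp\big([c-(R+\eta)^2/(2t)+o(1)]/\delta\big).
$$

This proves the first assertion, and also the second when $R=0$.

Suppose $R>0$ and $\eta<\min(R/2,\epsilon)$. Choose $y_0$ within $2\eta$ of $p_R(w)$ with $\|y_0-w\|\le R-2\eta$. For small $\delta$, the ball $B(y_0,\eta)$ has proposal probability at least $e^{-(\|y_0-w\|+\eta)^2/(2t\delta)}$. Its expected number of samples is therefore exponentially large. Chebyshev's inequality gives, overwhelmingly,

$$
\frac1N\sum_ie^{-\varphi(Y_i)/\delta}\ge\tfrac12e^{-(\Psi_w(p_R(w))+C\eta)/\delta}.
$$

On the set $\{y:\|y-w\|\le R+\eta,\ \|y-p_R(w)\|>\epsilon\}$, projection onto the ball of radius $R$ and strong convexity give

$$
\Psi_w(y)\ge\Psi_w(p_R(w))+(\epsilon-\eta)^2/(2t)-C\eta .
$$

The expected contribution of this set to the preceding average is $(2\pi t\delta)^{-n/2}$ times the integral of $e^{-\Psi_w/\delta}$ over it. For $\eta$ small compared with $\epsilon^2$, Markov's inequality shows that the set overwhelmingly carries an exponentially small share of the weight. This proves part 2. ∎

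Under $\sum_k\sqrt{\delta_k}<\infty$, we have $\sum_ke^{-\kappa/\delta_k}<\infty$ for every $\kappa>0$. The conditional failure probabilities in Lemma E.1 are thus summable.

*Proof of Theorem 3.9.* For part 1, choose a subsequence on which $\delta_k\log N_k\to\underline c$. By Lemma E.1(2) and Borel–Cantelli, almost surely each sampled call along it moves its input by at most $\sqrt{2t\underline c}+o(1)$. On success, the input minus the output tends to $tu$ for the first call and to $tv$ for the second. The limiting fixed point would have cost at most $\underline c<c_\star$, which is impossible.

For part 2, choose $\bar z\in\operatorname{Fix}T$ of cost below $\underline c$. By continuity, there is $\rho>0$ such that Lemma E.1(1) applies to each sampled call in turn whenever $k$ is large and $\|z_k-\bar z\|\le\rho$. Except with summable conditional probability,

$$
\|z_{k+1}-Tz_k\|+\|x_k-\operatorname{prox}_{tf}(z_k)\|\le C\sqrt{\delta_k}. \tag{14}
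$$

Choose $k_0\ge1$ so that the remaining bounds in (14) sum to less than $\rho/2$ and the remaining failure probabilities sum to less than $1/2$. The sampled $g$-step reaches every open ball with positive probability. Hence $\|z_{k_0}-\bar z\|<\rho/2$ with positive probability. Given this event, nonexpansiveness of $T$ keeps the iterates within $\rho$ of $\bar z$ as long as (14) holds. Thus (14) holds forever with conditional probability at least $1/2$, and Theorem 3.1 gives success.

For part 3, $\mathcal I(w)\le tL^2/2$ for all $w$. Almost surely (14) holds for all large $k$, and Theorem 3.1 applies. For sharpness, take PGD on $\mathbb R$ with $g(x)=L|x|$ and $h(x)=(x-2tL)^2/(2t)$. The minimizer is $tL$, and $c_\star=tL^2/2$. ∎

*Proof of Theorem 3.10.* Put $R=\sqrt{2tc}$, $F=g+h$ and $w_k=(1-t)x_k+tx^{\rm obs}$. Let $x^\circ$ be the constrained minimizer in the statement. By Lemma E.1(2) with $\varphi=g$, almost surely

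$$
\|x_{k+1}-x^{\rm obs}\|\le(1-t)\|x_k-x^{\rm obs}\|+R+o(1).
$$

Hence $\limsup_k\|x_k-x^{\rm obs}\|\le R/t=\sqrt{2c/t}$. The inputs are eventually in a fixed bounded set, so the same lemma gives $x_{k+1}=p_R(w_k)+o(1)$ almost surely.

Write $p_R(w_k)=(1-t)x_k+ts_k$. Then $\|p_R(w_k)-w_k\|^2/(2t)=t\,h(s_k)$. Comparison with the feasible point $(1-t)x_k+tx^\circ$ gives

$$
g(p_R(w_k))+t\,h(s_k)\le(1-t)g(x_k)+tF(x^\circ).
$$

By convexity of $h$ and continuity of $F$,

$$
F(x_{k+1})\le(1-t)F(x_k)+tF(x^\circ)+o(1).
$$

Thus $\limsup_kF(x_k)\le F(x^\circ)$. Every cluster point is feasible and optimal, and strong convexity gives $x_k\to x^\circ$. ∎
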